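# Exhaustive Independence Testing Is Worst-Case Optimal for Mixtures of Two DAGs of In-Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from a mixture of directed acyclic graphs (DAGs), constraint-based causal discovery starts from the *mixture graph*, which joins the node pairs that no conditioning set separates. Varıcı et al. (2024a) find this graph with all $\binom n2 2^{n-2}$ pairwise conditional independence (CI) tests in general, and with $O(n^{3d+2})$ tests for two trees of in-degree $d$. This paper determines how far these bounds can be improved in the worst case, given a CI oracle and mixture faithfulness. Every pairwise CI statement is shown to be the *only* independence of some mixture of two DAGs of in-degree at most three. Hence a deterministic algorithm cannot omit a single test, and in-degree two still forces half of them. For fixed $d\ge3$ and fixed small $\varepsilon$, recovery up to $\varepsilon n^2$ wrong pairs takes $n^{\Theta(1/\varepsilon)}$ tests, even when the nodes with varying mechanisms are known. The bound for trees can be improved: for fixed $d$ and any number of trees, the optimum is $\Theta(n^{d+2})$, and a two-round algorithm is within a factor of three of it. Finally, for fixed $d$, $O(n^{d+4})$ tests suffice whenever the components share a topological order.

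## 1 Introduction

### 1.1 Motivation

Sparsity makes constraint-based discovery of a single DAG feasible. If every node has at most $d$ parents, each nonadjacent pair has a separating set of size at most $d$, so $O(n^{d+2})$ CI tests reveal the skeleton. The PC algorithm rests on this observation (Spirtes et al., 2000).

A heterogeneous population may instead follow one of several DAGs, selected by an unobserved label. Varıcı et al. (2024a) study the resulting *emergent edges*, which are pairs that are nonadjacent in every component but inseparable in the mixture. For two trees, they prove that separating sets of size $3d$ suffice. For other DAGs, their algorithm tries every conditioning set, and they pose the design of an efficient PC-like algorithm as future work. Their later study of interventions avoids learning the inseparable pairs because of this cost (Varıcı et al., 2024b). Neither paper decides whether the cost is inherent.

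### 1.2 Contribution

We show that the cost is inherent, and we identify two restrictions that remove it. All results concern the worst-case number of calls to a CI oracle under mixture faithfulness. Let

$$N_k\triangleq\binom n2\sum_{s=0}^{k}\binom{n-2}{s},\qquad N\triangleq\binom n2 2^{n-2}.$$

These count the pairwise tests with at most $k$ conditioning nodes and all pairwise tests, respectively. For fixed $d$, we have $N_d=\Theta(n^{d+2})$.

- **Exhaustive search is optimal.** For two DAGs of in-degree three, every deterministic algorithm needs $N$ tests. For in-degree two it needs at least $N/2$, even if deleting one node turns each component into disjoint directed paths. Randomization saves at most a factor of three in these bounds.
- **Approximation is costly.** For fixed $d\ge 3$ and $1/n\le\varepsilon\le1/500$, the optimal number of tests for at most $\varepsilon n^2$ errors is $(2\varepsilon n)^{\Theta(1/\varepsilon)}$. Knowing which mechanisms vary does not change this.
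- **Trees have exponent $d+2$.** For any number of trees or forests of in-degree $d$, the deterministic optimum lies between $N_d$ and $3N_d$. This holds although the bound $3d$ on separating sets is tight.
- **A shared order suffices for polynomial cost.** For fixed $d$, arbitrary components with a common, unknown topological order need only $O(n^{d+4})$ tests.

### 1.3 Related Work

**Causal discovery in mixtures.** Saeed et al. (2020) prove the Markov property used here and apply FCI under a condition stronger than a shared topological order. The problem we study is due to Varıcı et al. (2024a). Our Lemma 1 makes explicit a step in the proof of Saeed et al., and our Lemma 2(b) is the obstruction behind Theorem 3 of Varıcı et al. Mazaheri et al. (2023) use rank tests to learn one DAG of bounded total degree under a global discrete confounder. Claassen et al. (2013) learn ancestral graphs of bounded degree with polynomially many tests. A mixture graph, however, can be complete even when its components are paths.

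**Numbers of CI tests.** For a single DAG of fixed in-degree, $O(n^2)$ adaptive tests suffice (Mokhtarian et al., 2021). Lower bounds are given by Mokhtarian et al. (2021), Zhang et al. (2024), and Franquesa Monés et al. (2026). They hide an independence by deleting an edge from a clique, so their bounds are exponential in the clique size. We borrow the idea of hiding one independence. The new step is to do so with in-degree two or three, by letting emergent edges supply the clique.

**Counting partitions.** Our tree algorithm lists the partitions of an auxiliary graph into a sparse part and a dense part. Feder et al. (2003) showed that there are only polynomially many such partitions. We count them with the Sauer–Shelah lemma.

## 2 Testing Framework for DAG Mixtures

**DAG models.** A *mixture* consists of DAGs $\mathcal G_1,\dots,\mathcal G_m$ on a set $\mathbf V$ of $n$ nodes, together with the set $\Delta\subseteq\mathbf V$ of nodes whose mechanisms vary. A node $i\notin\Delta$ is *invariant* and has the same parent set $\mathrm{pa}(i)$ in all components. Nodes in $\Delta$ may or may not change parents. We write $\mathrm{ch}_\ell$, $\mathrm{an}_\ell$, and $\mathrm{de}_\ell$ for children, ancestors, and descendants in $\mathcal G_\ell$. A superscript $+$ on these sets, or on $\mathrm{pa}$, includes the argument itself.

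The mixture has *in-degree $d$* if every node has at most $d$ parents in each component. It is a *tree mixture* if every component has an acyclic skeleton, possibly disconnected. It is *ordered* if the components share a topological order.

**Separation.** Let $\mathcal G_\ell^y$ be $\mathcal G_\ell$ with an additional source $y$ pointing to all nodes of $\Delta$. The *composite DAG* is formed from disjoint copies of the graphs $\mathcal G^y_\ell$ by identifying their nodes $y$.

**Definition 1 (Mixture Graph).** A set $S$ *separates* $A$ and $B$ if the copies of $S$ d-separate the copies of $A$ from those of $B$ in the composite DAG. The mixture graph $\mathcal G_{\mathrm M}$ joins $i$ and $j$ if no $S\subseteq\mathbf V\setminus\{i,j\}$ separates them.

**Probability models.** Separation implies conditional independence in the mixture distribution (Saeed et al., 2020, Theorem 3.2). We assume the converse, which is called *mixture faithfulness*. Every composite DAG admits a faithful mixture distribution (Saeed et al., 2020, Proposition 3.5). Thus all our examples are realized by distributions, and we can argue graphically.

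**Definition 2 (Test).** A test $(A,B\mid S)$, for disjoint sets with $A,B\neq\emptyset$, reports whether $S$ separates $A$ and $B$. Its *order* is $|S|$. It is *elementary* if $|A|=|B|=1$.

We identify $(A,B\mid S)$ with $(B,A\mid S)$. Let $\mathcal G^{(k)}$ be the graph of pairs that no set of size at most $k$ separates. It contains $\mathcal G_{\mathrm M}$ and is found with $N_k$ tests.

## 3 Causal Discovery Objective

We ask: *how many tests does it take to learn the mixture graph of sparse components?* An algorithm knows $n$, $d$, and the class of mixtures, and it may choose its tests adaptively. We have three objectives.

**Objective 1:** determine the cost of exact recovery for general components.

**Objective 2:** determine the cost when some pairs may be misclassified.

**Objective 3:** determine the cost under structural restrictions.

Our lower bounds use two components and allow arbitrary tests. Our upper bounds use elementary tests and allow any, unknown, number of components.

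## 4 Test Complexity of Mixture Graphs

Section 4.1 treats the first two objectives, and Sections 4.2 and 4.3 treat the third. All proofs are in Appendix A.

### 4.1 Lower Bounds for General Graphs

**Theorem 1 (A Single Independence).** *Let $i\ne j$ and $S\subseteq\mathbf V\setminus\{i,j\}$. There is a mixture of two DAGs of in-degree three whose only separation is $(i,j\mid S)$. If $|S|$ is even, it can be chosen to have in-degree two, with each component becoming a disjoint union of directed paths when $i$ is deleted.*

**Example.** Let $S=\{w_1,u_1,\dots,w_t,u_t\}$ with $t\ge2$, and call the nodes outside $S\cup\{i,j\}$ $\tau_1,\dots,\tau_r$. Start from the two paths

$$\begin{aligned}\mathcal G_1:\quad&w_1\to u_1\to w_2\to u_2\to\cdots\to w_t\to u_t\to j\to\tau_1\to\cdots\to\tau_r,\\ \mathcal G_2:\quad&w_t\to u_t\to\cdots\to w_2\to u_2\to w_1\to u_1\to j\to\tau_1\to\cdots\to\tau_r.\end{aligned}\tag{1}$$

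In both, add $i\to u_s$ for every $s$, and add $i\to\tau_1$ if $r\ge1$. The invariant nodes are $i,u_1,\dots,u_t$.

To separate $i$ from $j$, one must condition on every $u_s$, hence on every $w_s$, and on no $\tau_s$. With $\mathcal G_1$ alone, small tests would expose this structure, because the parents of $u_s$ separate it from its other non-descendants. The reversed order in $\mathcal G_2$ removes all of these clues.

**Corollary 1 (Exhaustive Search Is Optimal).** *On mixtures of two DAGs of in-degree three, every deterministic algorithm for $\mathcal G_{\mathrm M}$ needs $N$ tests in the worst case. For in-degree two, it needs at least $N/2$. A randomized algorithm with success probability $2/3$ needs at least a third of these numbers in expectation.*

The skeleton stage of Varıcı et al. (2024a) is therefore exactly optimal among deterministic algorithms for $d\ge3$. In Theorem 1, however, only one edge is in doubt, and $\Delta$ is hidden. The next result shows that hardness persists without either feature.

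**Theorem 2 (Approximate Recovery).**

1. *For every mixture of in-degree $d$ and every $k\ge1$, the graph $\mathcal G^{(k)}$ has at most $d(d+1)n^2/k$ edges outside $\mathcal G_{\mathrm M}$.*
2. *Let $k\ge5$ be odd and $n\ge4(k+3)$. Suppose that, on every mixture of two DAGs of in-degree three, an algorithm given $\Delta$ misclassifies at most $n^2/(100k)$ pairs with probability at least $2/3$. Then on some such mixture it makes at least $(n/(3k))^k$ tests in expectation.*

**Corollary 2.** *Fix $d\ge3$ and let $1/n\le\varepsilon\le1/500$. With or without knowledge of $\Delta$, the optimal number of tests for recovering $\mathcal G_{\mathrm M}$ up to $\varepsilon n^2$ errors on mixtures of in-degree $d$ is $(2\varepsilon n)^{\Theta(1/\varepsilon)}$. The implied constants depend only on $d$.*

In particular, any algorithm with polynomially many tests misclassifies a constant fraction of all pairs in the worst case.

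### 4.2 Tree Mixtures and Ordered Mixtures

The example in (1) has undirected cycles within each component and conflicting orders across components. Excluding either makes the number of tests polynomial for fixed $d$.

**Theorem 3 (Tree Mixtures).** *For all $n\ge2$ and $d\ge1$, Algorithm 1 below finds $\mathcal G_{\mathrm M}$ for every tree mixture of in-degree $d$ with at most $3N_d$ tests. Every deterministic algorithm needs at least $N_d$ tests in the worst case. If $d\ge2$ and $n\ge3$, the lower bound already holds for two connected trees.*

A DAG of in-degree one is a forest. For general components, the cost thus jumps from $\Theta(n^3)$ at $d=1$ to $\Theta(n^22^n)$ at $d=2$.

The gain in Theorem 3 cannot come from smaller separating sets, and it requires adaptivity.

**Proposition 1.** *Let $d\ge1$ and $n\ge3d+2$. In some mixture of two trees of in-degree $d$, a pair has exactly one separating set, and this set has size $3d$. Moreover, every deterministic non-adaptive algorithm that finds $\mathcal G_{\mathrm M}$ for two such trees makes at least $\binom n2\binom{n-2}{2d}$ tests.*

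In ordered mixtures, separating sets can be much larger. If both components in (1) are taken to be $\mathcal G_1$, then $S$ is still the only set separating $i$ and $j$, by the proof of Theorem 1. Such sets can nevertheless be found with few tests.

**Theorem 4 (Ordered Mixtures).** *For fixed $d\ge1$, two rounds with $O(n^{d+4})$ tests in total determine $\mathcal G_{\mathrm M}$ for every ordered mixture of in-degree $d$. Every deterministic algorithm needs at least $N_d$ tests in the worst case.*

### 4.3 Algorithmic Perspective

Algorithm 1 uses small tests to list candidates for the set of parents and invariant children of each node. It then checks each candidate with one test per pair. A node set is *stable* in a graph if it spans no edge.

**Algorithm 1**

*Round 1.*

1. Perform all elementary tests of order at most $d$. Let $\mathrm{nb}(i)$ be the set of neighbors of $i$ in $\mathcal G^{(d)}$.
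2. For each $i$, form a graph $\Gamma_i$ on $\mathrm{nb}(i)$. Join two nodes if they were separated by a set containing $i$.

*Round 2.* For each $i$ and each $j\in\mathrm{nb}(i)$:

3. Let $\mathcal F_{ij}$ consist of the sets $U\subseteq\mathrm{nb}(i)\setminus\{j\}$ such that, in $\Gamma_i$, the set $\mathrm{nb}(i)\setminus U$ is stable and $U$ has no stable subset of size $d+1$.
4. For each $U\in\mathcal F_{ij}$, let $Z_i(U)$ be the set of nodes separated from $i$ in Round 1 by a subset of $U$. Test $(i,j\mid U\cup Z_i(U))$.

*Return* the pairs that no test has separated.

## 5 Discussion

**Summary.** Bounded in-degree does not give mixtures an efficient PC-like algorithm. At in-degree three, a deterministic algorithm cannot save even one test in the worst case. For trees, the optimal exponent is $d+2$, whatever the number of components.

**Limitations.** We count oracle calls and do not bound samples or running time. The lower bounds do not cover methods that use more than CI information, such as parametric unmixing. The exponential examples contain a node of large out-degree.

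**Future work.** For ordered mixtures, the optimal exponent is only located between $d+2$ and $d+4$. The dependence on $d$ in Corollary 2, and its analogue for $d=2$, also remain open.

## References

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proc. UAI*, 1995.

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *Proc. UAI*, 2013.

T. Feder, P. Hell, S. Klein, and R. Motwani. List partitions. *SIAM Journal on Discrete Mathematics*, 16(3), 2003.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. In *Proc. AISTATS*, 2026.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5), 1990.

B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.

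E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

B. Saeed, S. Panigrahi, and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. In *Proc. ICML*, 2020.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1), 1972.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

B. Varıcı, D. Katz-Rogozhnikov, D. Wei, P. Sattigeri, and A. Tajer. Separability analysis for causal discovery in mixture of DAGs. *Transactions on Machine Learning Research*, 2024a.

B. Varıcı, D. Katz-Rogozhnikov, D. Wei, P. Sattigeri, and A. Tajer. Interventional causal discovery in a mixture of DAGs. In *Proc. NeurIPS*, 2024b.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proc. UAI*, 1990.

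J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. In *Proc. AISTATS*, 2024.

## A Proofs of the Main Results

### A.1 Screening sets

The *shared graph* $H$ on $\mathbf V$ consists of the edges into invariant nodes. It is a subgraph of every component. For an invariant node $i$, let $\mathrm{ch}_H(i)$ be its set of invariant children, let $\mathrm{pa}_\Delta(i)\triangleq\mathrm{pa}(i)\cap\Delta$, and define

$$D(i)\triangleq\bigcup_\ell\mathrm{de}^+_\ell(i),\qquad T(i)\triangleq\bigcup_\ell\mathrm{de}^+_\ell\big(\mathrm{ch}_\ell(i)\cap\Delta\big),$$

$$\mathrm{mb}(i)\triangleq\mathrm{pa}(i)\cup\bigcup_{u\in\mathrm{ch}_H(i)}\big(\mathrm{pa}^+(u)\setminus\{i\}\big).$$

A set $S\subseteq\mathbf V\setminus\{i,j\}$ *screens $i$ from $j$* if it d-separates $i$ from $\{j,y\}$ in every $\mathcal G_\ell^y$.

We use the moralization criterion (Lauritzen et al., 1990): $S$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the subgraph induced by $\mathrm{an}^+(A\cup B\cup S)$. For $R\subseteq\mathbf V$, let $M_\ell(R)$ be the moral graph of the subgraph of $\mathcal G^y_\ell$ induced by $\mathrm{an}^+_\ell(R)\cup\{y\}$. In it, the nodes of $\Delta$ and their parents in $\mathbf V$ are adjacent to $y$. Hence, for $S\subseteq\mathbf V$:

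> $(*)$ If a connected component of $M_\ell(R)-S$ does not contain $y$, then its nodes are invariant, and so are their $\mathcal G_\ell$-children in $\mathrm{an}_\ell^+(R)$.

**Lemma 1.** *A set separates $i$ and $j$ if and only if it screens $i$ from $j$ or screens $j$ from $i$.*

**Proof.** Take an open path between copies of $i$ and $j$ in the composite DAG. Followed from either end, it stays in one $\mathcal G_\ell^y$ until it reaches $y$ or the other end. Thus neither node is screened.

Conversely, suppose neither is screened. Then either some $\mathcal G^y_\ell$ has an open path between them, or each has an open path to $y$. In the latter case, the two paths join at the unconditioned non-collider $y$ into an open walk, which implies d-connection. ∎

**Lemma 2.** *If $S$ screens $i$ from $j$, then $i$ is invariant, $j$ is adjacent to $i$ in no component, and:*

*(a) $\mathrm{pa}_\Delta(i)\subseteq S$.*

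*(b) $T(i)$ is disjoint from $S\cup\{j\}$.*

*(c) If $u\in\mathrm{ch}_H(i)$ has no invariant child and $D(u)$ meets $S\cup\{j\}$, then $\{u\}\cup\mathrm{pa}_\Delta(u)\subseteq S$.*

**Proof.** The first two assertions hold because an edge cannot be blocked. For (a), consider the path $i\leftarrow\delta\leftarrow y$ with $\delta\in\mathrm{pa}_\Delta(i)$.

For (b), let $\delta\in\mathrm{ch}_\ell(i)\cap\Delta$. If $\mathrm{de}^+_\ell(\delta)$ meets $S$, then $i\to\delta\leftarrow y$ is open. If it misses $S$ and contains $j$, then a directed path from $i$ to $j$ is open.

For (c), note that $u\neq j$, and suppose $u\notin S$. In a suitable component, take a shortest directed path from $u$ to $S\cup\{j\}$. Its second node $\delta$ is in $\Delta$. If the path ends at $j$, then prefixing $i\to u$ gives an open path. If it ends in $S$, then $i\to u\to\delta\leftarrow y$ is open. Hence $u\in S$. For $w\in\mathrm{pa}_\Delta(u)$, the path $i\to u\leftarrow w\leftarrow y$ now forces $w\in S$. ∎

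For an invariant node $i$, call $S\subseteq\mathbf V\setminus\{i,j\}$ *$(i,j)$-closed* if

- (C1) $\mathrm{pa}(i)\subseteq S$;
- (C2) $\mathrm{pa}^+(u)\setminus\{i\}\subseteq S$ for every $u\in\mathrm{ch}_H(i)$ such that $D(u)$ meets $S\cup\{j\}$;
- (C3) $T(i)$ is disjoint from $S\cup\{j\}$.

**Lemma 3.** *(a) Every $(i,j)$-closed set screens $i$ from $j$. (b) If some set screens $i$ from $j$, then some subset of $\mathrm{mb}(i)$ is $(i,j)$-closed.*

**Proof.** (a) Suppose $\mathcal G^y_\ell$ has an open path from $i$ to $j$ or $y$. By (C1), it starts with an edge $i\to u$. Following it to its first collider or its end shows that $\mathrm{de}^+_\ell(u)$ meets $S\cup\{j\}$, since $y$ has no parents. By (C3), $u$ is invariant. By (C2), $u\in S$, so $u$ must be a collider. The next node is then another parent of $u$. It is a non-collider in $S$, a contradiction.

(b) Let $S$ screen $i$ from $j$, and set $R=S\cup\{i,j\}$. Let $K_\ell$ be the connected component of $i$ in $M_\ell(R)-S$. It contains neither $j$ nor $y$. A shortest directed path in $\mathcal G_\ell$ from a node of $K_\ell$ to $R$ stays in $K_\ell$ before its last node. By $(*)$, this path lies in $H$. Therefore $K_\ell\subseteq\mathrm{an}^+_{\ell'}(R)$ for all $\ell,\ell'$.

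Let $S'$ be the union over $\ell$ of the neighbors of $i$ in $M_\ell(R)$. By $(*)$, we have $\mathrm{pa}(i)\subseteq S'\subseteq\mathrm{mb}(i)$. Also $S'\subseteq S\cup\bigcup_\ell K_\ell$. Hence $j\notin S'$, and $S'\cup\{j\}\subseteq\mathrm{an}_\ell^+(R)$ for every $\ell$.

Now let $u\in\mathrm{ch}_\ell(i)$ be such that $\mathrm{de}_\ell^+(u)$ meets $S'\cup\{j\}$. Then $u\in\mathrm{an}^+_\ell(R)$. Thus $u$ is invariant by $(*)$, and $\mathrm{pa}^+(u)\setminus\{i\}\subseteq S'$. This gives (C2) and (C3). ∎

We will often use the following special case of Lemma 3(a):

$$i\notin\Delta,\quad j\notin D(i)\cup\mathrm{pa}(i)\quad\Longrightarrow\quad\mathrm{pa}(i)\text{ screens }i\text{ from }j.\tag{2}$$

### A.2 Proofs of Theorem 1 and Corollary 1

If a set separates $A$ and $B$, it separates every pair in $A\times B$. It therefore suffices to make $(i,j\mid S)$ the only elementary separation. Let $\tau_1,\dots,\tau_r$ be the nodes outside $S\cup\{i,j\}$.

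**The star construction.** Take $\Delta=\mathbf V\setminus\{i\}$. Use the same DAG for both components, with $\mathrm{pa}(i)=S$, a path $i\to\tau_1\to\cdots\to\tau_r$, and $j$ isolated. The set $S$ is $(i,j)$-closed.

Only $i$ can be screened. If $S'$ screens $i$ from $x$, then by Lemma 2(a,b), $S'\supseteq S$ and $S'\cup\{x\}$ contains no $\tau_s$. Hence $x=j$ and $S'=S$. The in-degree is at most $\max\{|S|,1\}$, which proves the theorem for $|S|\le3$.

**The two-path construction.** Let $|S|\ge4$. If $|S|=2t$, use the example in (1). If $|S|=2t+1$, insert the extra node $w_0\in\Delta$ just before $w_1$ on both paths, and add $w_0\to u_1$. The stated structural properties are immediate. Since $T(i)=\{\tau_1,\dots,\tau_r\}$ and $\mathrm{mb}(i)=S$, the set $S$ is $(i,j)$-closed.

Every node outside $\mathrm{pa}^+(u_s)$ follows $u_s$ on one of the two paths, and the successor of $u_s$ on each path is in $\Delta$. Thus $T(u_s)$ contains all these nodes. By Lemma 2, $u_s$ is never screened.

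It remains to consider a set $S'$ that screens $i$ from a node $x$. By Lemma 2, $S'\cup\{x\}$ contains no $\tau_s$, and $x$ is either $j$ or some $w_s$. Since $t\ge2$, the node $x$ follows some $u_a$ on one of the paths. Lemma 2(c) gives $u_a\in S'$. Since $u_a\in D(u_s)$ for every $s$, Lemma 2(c) then gives $S\subseteq S'$. Hence $x=j$ and $S'=S$. ∎

**Proof of Corollary 1.** A mixture with $\Delta=\mathbf V$ has no separations, so its mixture graph is complete. The mixture of Theorem 1 has a different mixture graph, but answers only the test $(i,j\mid S)$ differently. On the first mixture, a deterministic algorithm must therefore make this test.

For a randomized algorithm, use the same random bits on both mixtures. The runs agree unless this test is made, and the probabilities of returning the complete graph differ by at least $1/3$. So the test is made with probability at least $1/3$ on the first mixture.

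Now sum over all $N$ elementary tests. For in-degree two, sum over those of even order, of which there are at least $N/2$. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

**Part 1.** We have $|\mathrm{mb}(i)|\le d+d\,|\mathrm{ch}_H(i)|$, and $H$ has at most $dn$ edges. Thus $\sum_{i\notin\Delta}|\mathrm{mb}(i)|\le d(d+1)n$, and at most $d(d+1)n/k$ invariant nodes have $|\mathrm{mb}(i)|>k$. By Lemmas 1 and 3, every edge of $\mathcal G^{(k)}$ outside $\mathcal G_{\mathrm M}$ is incident to such a node.

**Part 2: construction.** Write $k=2t+1$, and set

$$p=\lfloor n/2\rfloor,\qquad h=\Big\lfloor\frac{n}{2(k+3)}\Big\rfloor,\qquad r=p-h(t+1),\qquad q=r-h+1.$$

Then $t\ge2$, $h\ge2$, $h/p\le1/6$, and $q=p-h(t+2)+1\ge n/4$.

Use $h$ groups of nodes. Group $g$ consists of a *hub* $i_g$, a node $a_g$, and pairs $(w_{g,s},u_{g,s})$ for $1\le s\le t$. Add $r$ further pairs $(\tau_s,v_s)$. The $p$ nodes named $i$, $u$, or $v$ are invariant, and all others are in $\Delta$. Define the sequences

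$$F_g=(a_g,w_{g,1},u_{g,1},\dots,w_{g,t},u_{g,t}),\qquad F'_g=(a_g,w_{g,t},u_{g,t},\dots,w_{g,1},u_{g,1}).$$

The components contain directed paths through the following sequences:

$$\mathcal G_1:\ F_1,\dots,F_h,\tau_1,v_1,\dots,\tau_r,v_r;\qquad\mathcal G_2:\ \tau_r,v_r,\dots,\tau_1,v_1,F'_h,\dots,F'_1.$$

If $n$ is odd, append the remaining node, which is in $\Delta$, to both paths. In both components, add all edges $a_g\to i_g$, $a_g\to u_{g,s}$, and $i_g\to u_{g,s}$. In $\mathcal G_1$, also add $i_g\to\tau_g$. Placing $i_g$ just after $a_g$ gives a topological order of each component. The in-degree is three.

**Its separations.** If $x$ is some $u_{g,s}$ or $v_s$, then $T(x)$ contains every node outside $\mathrm{pa}^+(x)$. Hence only hubs can be screened.

Every node nonadjacent to $i_g$ lies in some $D(u_{g,s})$, and $u_{g,s}\in D(u_{g,s'})$ for all $s,s'$. By Lemma 2, any set that screens $i_g$ therefore contains the other $k$ nodes of group $g$. It also avoids the $q$ pairs $(\tau_s,v_s)$ with $s\ge h$, which lie in $T(i_g)$.

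Conversely, these $k$ nodes form an $(i_g,x)$-closed set for every $x$ in another group. Count only the non-hubs $x$, and use $h(h-1)\ge\frac29(h+1)^2$. The number of separable pairs is then at least

$$h(h-1)k\ \ge\ \frac{n^2k}{18(k+3)^2}\ >\ \frac{n^2}{50k}.\tag{3}$$

**Hiding them.** Relabel $\Delta$ and $\mathbf V\setminus\Delta$ by independent uniform permutations. Fix a test $(A,B\mid S)$ and labels $x\in A$, $x'\in B$. If the test reports separation, then $x$ or $x'$ is a hub screened by $S$.

The label $x$ is a hub with probability at most $1/6$. Condition on $x=i_g$, and on the set of $t+q$ labels given to $u_{g,1},\dots,u_{g,t},v_h,\dots,v_r$. The labels of the $u$-nodes form a uniform $t$-subset of this set. For $S$ to screen $i_g$, they must be exactly its intersection with $S$. The same argument applies independently to $a_g,w_{g,1},\dots,w_{g,t},\tau_h,\dots,\tau_r$. The test thus reports separation with probability at most

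$$\frac13\binom{q+t}{t}^{-1}\binom{q+t+1}{t+1}^{-1}\le\frac13\Big(\frac{t+1}{q}\Big)^{k}\le\frac13\Big(\frac{3k}{n}\Big)^k.\tag{4}$$

The same construction with no groups and $p$ pairs $(\tau_s,v_s)$ gives a *null mixture* with the same $\Delta$ and no separations. Run the algorithm on the null mixture and on the random mixture, using the same random bits.

An output with at most $n^2/(100k)$ non-edges has probability at least $2/3$ in the first run. By (3), it has probability at most $1/3$ in the second. The runs agree unless some test of the null run reports separation in the random mixture. Those tests are independent of the relabeling. By (4) and the union bound, their expected number is at least $(n/(3k))^k$. ∎

**Proof of Corollary 2.** For the lower bound, let $k$ be the largest odd integer at most $1/(100\varepsilon)$. Then $k\ge5$, $k\ge1/(140\varepsilon)$, and $n\ge100k$. Part 2 applies, and $n/(3k)\ge2\varepsilon n$.

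For the upper bound, apply Part 1 with $k=\lceil d(d+1)/\varepsilon\rceil$. If $k\le n$, then $N_k\le n^2(en/k)^k$. Otherwise $N_k\le n^22^k$. Both bounds are at most $n^2(2\varepsilon n)^k$, and $n\le(2\varepsilon n)^{1/\varepsilon}$. ∎

### A.4 Proof of Theorem 3

**Lower bound.** For $|S|\le d$, the star construction is an ordered tree mixture of in-degree $d$. The proof of Corollary 1 then gives the bound $N_d$. If $d\ge2$ and $n\ge3$, make the components connected by adding an edge from $j$ to a node of $S$, or to $\tau_1$ if $S=\emptyset$. The analysis is unchanged.

**Number of tests.** A family *shatters* a set $J$ if every subset of $J$ is the intersection of $J$ with a member. By the Sauer–Shelah lemma, a family on $\nu$ points that shatters no set of size $d+1$ has at most $\sum_{s\le d}\binom\nu s$ members (Sauer, 1972).

Suppose $\mathcal F_{ij}$ shatters $J\subseteq\mathrm{nb}(i)\setminus\{j\}$. Some member is disjoint from $J$, so $J$ is stable. Some member contains $J$, so $|J|\le d$. Hence $|\mathcal F_{ij}|\le\sum_{s\le d}\binom{n-2}s$. Summing over ordered pairs, Round 2 makes at most $2N_d$ tests.

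**Correctness.** Only separable pairs are removed. Consider a separable pair that survives Round 1. By Lemma 1, we may name it so that some set screens $i$ from $j$. Set

$$U=\mathrm{pa}(i)\cup\mathrm{ch}_H(i)\subseteq\mathrm{nb}(i)\setminus\{j\},\qquad Y=\mathrm{nb}(i)\setminus U.$$

We show that $U\in\mathcal F_{ij}$ and that its test reports separation.

*Step 1: no $x\in Y$ is connected to $i$ in the skeleton of $H$.* By (2), we have $x\in D(i)$. Suppose $H$ connects $i$ and $x$. Paths in a forest are unique, so the directed path from $i$ to $x$ lies in $H$. Then $x$ is invariant and $i\notin D(x)$. Also $i\notin\mathrm{pa}(x)$, since $x\notin U$. By (2), $\mathrm{pa}(x)$ separates $x$ and $i$, contradicting $x\in\mathrm{nb}(i)$.

*Step 2: $Y$ is stable in $\Gamma_i$.* Otherwise some $Q\ni i$ with $|Q|\le d$ screens a node $x\in Y$. Fix $\ell$, and let $K$ be the connected component of $x$ in $M_\ell(Q\cup\{x\})-Q$. Then $y\notin K$. By $(*)$, each moral edge at a node of $K$ comes from one edge of $H$, or from two edges of $H$ with a common head. By Step 1, $i$ has no neighbor in $K$.

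Thus $K$ remains a connected component when only $Q\setminus\{i\}$ is deleted from this moral graph. As this holds for every $\ell$, the set $Q\setminus\{i\}$ screens $x$ from $i$. This contradicts $x\in\mathrm{nb}(i)$.

*Step 3: stable subsets of $U$ have size at most $d$.* Let $u\in\mathrm{ch}_H(i)$ and $x\in U\setminus\{u\}$. In every component, the only path from $u$ to $x$ begins with $u\leftarrow i$. By (2), the set $\mathrm{pa}(u)\ni i$ separates them, so they are adjacent in $\Gamma_i$. A stable subset of $U$ is therefore a single node or a subset of $\mathrm{pa}(i)$. With Step 2, this gives $U\in\mathcal F_{ij}$.

*Step 4: $U\cup Z_i(U)$ is $(i,j)$-closed.* This set contains $\mathrm{pa}(i)$ and does not contain $j$. Let $u\in\mathrm{ch}_H(i)$ and $w\in\mathrm{pa}(u)\setminus\{i\}$. In every component, the only path from $i$ to $w$ is $i\to u\leftarrow w$. By (2), $w\in Z_i(U)$, which proves (C2).

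Let $x\in T(i)$. Some component has a directed path from $i$ to $x$ whose second node is in $\Delta$. This path avoids $U$, because the nodes of $U$ are other neighbors of $i$ in that forest. Hence $x\notin U$. The path is open given any subset of $U$, so $x\notin Z_i(U)$. Finally, $x\ne j$ by Lemma 2(b). This proves (C3), and Lemma 3(a) completes the proof. ∎

### A.5 Proof of Proposition 1

Take invariant nodes $i,u_1,u_2$, and put all others in $\Delta$. Give $i$ a set of $d$ parents. Give each $u_s$ the parent $i$ and $d-1$ further parents of its own. Add $u_\ell\to j$ in $\mathcal G_\ell$, and place all remaining nodes on a directed path out of $i$. Both components are trees. The set $\mathrm{mb}(i)$ has size $3d$ and is $(i,j)$-closed. By Lemmas 1 and 2, no other set separates $i$ and $j$.

For the second claim, use the same construction with a single invariant child $u$, so that $|\mathrm{mb}(i)|=2d$. Let $\mathcal M$ have $u\to j$ in both components. Obtain $\mathcal M'$ by replacing this edge with $i\to j$ in the second component. Since $j$ is always a sink, tests that do not involve $j$ have the same answers in both mixtures.

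Consider an elementary separation that involves $j$, as an endpoint or a conditioning node. Since $j\in T(u)$, the screened node must be $i$. In $\mathcal M'$ this is impossible, as $j\in T(i)$. In $\mathcal M$, Lemmas 2 and 3 leave exactly $(i,j\mid\mathrm{mb}(i))$.

The side containing $i$ cannot be enlarged, since that would give a second elementary separation involving $j$. The other side cannot be enlarged, since all remaining nodes are in $T(i)$. So exactly one test distinguishes $\mathcal M$ from $\mathcal M'$, and their mixture graphs differ. By relabeling, a non-adaptive algorithm must make every elementary test of order $2d$. ∎

### A.6 Proof of Theorem 4

The lower bound was proved in Appendix A.4. For the upper bound, first make all elementary tests of order at most $d$. Call an ordered mixture of in-degree $d$ *feasible* if it gives the observed answers. Its *profile* is $\Delta$ together with the sets $\mathrm{pa}_\Delta(u)$ for $u\notin\Delta$. We show that there are $O(n^{d+2})$ feasible profiles, and that one further test per profile and ordered pair suffices.

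Fix a feasible mixture with common order $<$. By (2), an invariant node is separated by its parents from every earlier non-parent. In particular, two invariant nodes are adjacent in $\mathcal G^{(d)}$ exactly when they are adjacent in $H$. By Lemmas 1 and 2, $\Delta$ is a clique of $\mathcal G^{(d)}$.

**Step 1: truncation.** *Suppose $Q$ screens $u$ from $x$. Let $\delta\in\Delta$ satisfy $\delta>u$ and $\delta\in\mathrm{an}^+_\ell(Q\cup\{x\})$ for all $\ell$. Then $Q'=\{v\in Q:v<\delta\}$ screens $u$ from $\delta$.*

Otherwise, some $M_\ell(Q'\cup\{u,\delta\})-Q'$ has a path from $u$ to $\{\delta,y\}$. Stop at the first visit to this set. The node $\delta$ is last in the ancestral set, so its moral neighbors in $\mathbf V$ are its parents, which are adjacent to $y$. We may therefore assume that the path ends at $y$ and avoids $\delta$. Its other nodes precede $\delta$, so it avoids $Q$. It also lies in $M_\ell(Q\cup\{u,x\})$, a contradiction.

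**Step 2: recovering parents in $\Delta$.** Let $\Lambda$ be the set of invariant nodes adjacent in $\mathcal G^{(d)}$ to all of $\Delta$. For $u\in\Lambda$, the set $\mathrm{pa}_\Delta(u)$ consists of all nodes of $\Delta$ before $u$. Call $u\in\Lambda$ *exceptional* if all earlier nodes of $\Lambda$ are parents of $u$.

For an invariant node $u\notin\Lambda$, let $\mathcal Q(u)$ consist of the sets of size at most $d$ that separate $u$ from a node of $\Delta$. For $u\in\Lambda$, use those that separate $u$ from a node of $\Lambda$. We claim that every non-exceptional invariant node satisfies

$$\mathrm{pa}_\Delta(u)=\Delta\cap\bigcap_{Q\in\mathcal Q(u)}Q.\tag{5}$$

First let $u\notin\Lambda$. Every $Q\in\mathcal Q(u)$ screens $u$, and so contains $\mathrm{pa}_\Delta(u)$. If some node of $\Delta$ before $u$ is not a parent, then $\mathrm{pa}(u)\in\mathcal Q(u)$, proving (5). Otherwise, choose $Q\in\mathcal Q(u)$ that separates $u$ from $x\in\Delta$. Necessarily $x>u$. Apply Step 1 to the first node $\delta>u$ of $\Delta\cap(Q\cup\{x\})$. This yields $Q'\in\mathcal Q(u)$ whose nodes in $\Delta$ all precede $u$ and hence are parents. Again (5) follows.

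Next let $u\in\Lambda$ be non-exceptional, so that $\mathrm{pa}(u)\in\mathcal Q(u)$. Let $Q\in\mathcal Q(u)$ separate $u$ from $x\in\Lambda$. We must show that $\mathrm{pa}_\Delta(u)\subseteq Q$. This is Lemma 2(a) if $Q$ screens $u$. Suppose instead that $Q$ screens $x$ from $u$. A node $\delta\in\mathrm{pa}_\Delta(u)$ with $\delta>x$ would be separated from $x$ by a subset of $Q$, by Step 1. This contradicts $x\in\Lambda$. Hence $\mathrm{pa}_\Delta(u)\subseteq\mathrm{pa}_\Delta(x)\subseteq Q$.

**Step 3: counting profiles.** The set $\Delta$ and the exceptional nodes together form a clique of $\mathcal G^{(d)}$. Extend it to a maximal clique $K$. List $K$ in the order $<$ up to its last invariant node, marking the invariant entries. Use the empty list if $K=\Delta$. All earlier entries are parents of the last one, so the list has length at most $d+1$.

The clique $K$ and the marked list determine $\Delta$, and hence $\Lambda$. Since $K\setminus\Delta\subseteq\Lambda$, the list determines $\mathrm{pa}_\Delta(u)$ for $u\in K\setminus\Delta$. Equation (5) determines it for all other invariant nodes.

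To count maximal cliques, fix any one feasible mixture. Because its set $\Delta$ is a clique, a maximal clique is determined by its invariant part. That part is empty, or consists of a node and some of its parents. There are thus at most $1+2^dn$ maximal cliques. The number of feasible profiles is at most

$$(1+2^dn)(2n+1)^{d+1}=O(n^{d+2}).$$

**Step 4: one representative per profile.** Let two feasible mixtures have the same profile, with shared graphs $H$ and $H'$. These graphs have the same skeleton. Consider an unshielded triple $x-u-x'$ in either graph. If $u$ is a collider, no set containing $u$ separates $x$ and $x'$. Otherwise $u$ is a parent of the later of $x,x'$. That node is then invariant, and its parent set separates them by (2). The first-round answers therefore determine the v-structures. Hence $H$ and $H'$ are Markov equivalent (Verma & Pearl, 1990).

An edge $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$. We use two results of Chickering (1995, Lemma 1 and Theorem 2). Reversing a covered edge yields a Markov equivalent DAG. Any two equivalent DAGs are connected by such reversals, applied only to edges on which they disagree.

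The edges on which $H$ and $H'$ disagree join invariant nodes. Such nodes have the same parents in the shared graph and in every $\mathcal G^y_\ell$. Each reversal is therefore also covered in every $\mathcal G_\ell^y$. Performing the reversals in all components changes the shared graph from $H$ to $H'$ and, by Lemma 1, preserves all separations.

**Step 5: the second round.** For each feasible profile, choose one feasible mixture with that profile, and let $H'$ be its shared graph. In any mixture with this $\Delta$ and shared graph, the first-round answers determine $D(u)$ for every invariant $u$. Indeed, a node $x\notin\mathrm{pa}^+(u)$ belongs to $D(u)$ exactly when $\mathrm{pa}(u)$ fails to separate $u$ and $x$.

For each invariant $i$ and each $j\ne i$, start from $\mathrm{pa}(i)$ and add the nodes required by (C2) until none is missing. Call the result $S$. If $j\notin S$, test $(i,j\mid S)$. Return the pairs that no test has separated. By Step 3, this takes $O(n^{d+4})$ tests.

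For correctness, consider the true profile. By Step 4, we may assume that the true shared graph is the chosen $H'$. If some set screens $i$ from $j$, then Lemma 3(b) provides an $(i,j)$-closed set $S'$. By construction $S\subseteq S'$, so $j\notin S$ and $S$ satisfies (C3). Thus $S$ is $(i,j)$-closed, and its test reports separation. By Lemma 1, every separable pair is found. ∎
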